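# Whitening Cannot Be Amortized: A Composition Theorem for CCA and Generalized Eigendecomposition

Claude

*Autonomous unpublished manuscript*

### Abstract

Fast algorithms for generalized eigenvectors (GenEV) and canonical correlation analysis (CCA) run an ordinary eigensolver on a whitened matrix. Each of its steps costs about $\sqrt\kappa$ matrix-vector products, where $\kappa$ is a condition number. We ask whether any task allows these inner solves to share their work.

We show that none does. For *every* task on a whitened matrix with spectrum in $[1/3,2/3]$, the randomized matrix-vector complexity of the generalized version is $\sqrt\kappa$ times that of the ordinary version, up to logarithmic factors and a small backward error. The proof is a black-box simulation, and it extends to arbitrary continuous matrix functions. As applications, we obtain nearly tight bounds for several CCA statistics in terms of the condition number, the accuracy, and the dimension of the smaller view.

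## 1 Introduction

Let $B\in\mathbb R^{d\times d}$ be positive definite with condition number at most $\kappa$, and let $A=UU^\top$ with $U\in\mathbb R^{d\times r}$. The nonzero generalized eigenvalues of $A$ with respect to $B$ are the nonzero eigenvalues of the *whitened matrix*
$$M=U^\top B^{-1}U\in\mathbb R^{r\times r}.$$
An eigenvector $w$ of $M$ gives the generalized eigenvector $B^{-1}Uw$. In CCA with data matrices $X,Y$, normalized so that $Y^\top Y=I_r$, one takes $B=X^\top X$ and $U=X^\top Y$. The eigenvalues of $M$ are then the squared canonical correlations $\sigma_i^2$.

Improving on Ge *et al.* [7], Allen-Zhu and Li [1] compute the top $k$ generalized eigenvectors to accuracy $\varepsilon$ with $\widetilde O(k\sqrt{\kappa/\varepsilon})$ products with $B$. Their *doubly-accelerated* bound is a product of two costs:

- $\widetilde O(k/\sqrt\varepsilon)$ steps, which is the cost of the same task for an ordinary symmetric matrix; and
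- $\widetilde O(\sqrt\kappa)$ products per step, which is the cost of one linear solve.

The same recipe applies to any other question about $M$, but it looks wasteful. Every inner solve involves the same matrix $B$, and only $r$ linear functionals of each solution are ever used. Is there a task for which the two costs do not multiply? Three difficulties stand in the way of an answer.

### Challenge 1: Generality

Matrix-vector lower bounds are usually proved one task at a time, with a random matrix ensemble suited to the task [3, 19]. Sometimes rescaling such a bound gives a product. For example, when $A=I/\kappa$, the top generalized eigenvalue encodes $\lambda_{\min}(B)$, and the bound $\sqrt{\kappa/\varepsilon}$ follows from [3]. That argument is specific to its task, and it needs $A$ to have rank about $\sqrt{\kappa/\varepsilon}$.

Can one treat every task at once, without increasing the rank?

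### Challenge 2: Amortization

Block methods [15] and recycling methods [16] share work between solves, and inverse-free methods [9] avoid solves altogether. An algorithm can also add a new vector to its iterate before each product, so that many computations advance together. The standard reduction to block Krylov methods [5] cannot charge for any of this. Once it grants depth $\widetilde O(\sqrt\kappa)$ from all columns of $U$, it has given away all of $M$.

Can one count individual products rather than depth?

### Challenge 3: Exactness

Oracle answers are exact real vectors. An exponentially small dependence on $M$ can be read off, and so can the tiny correlation between a random query and the columns of $U$.

Can these traces of $M$ be hidden while the oracle remains one fixed symmetric matrix?

### 1.1 Our Main Results

Let $\mathcal P$ be any task whose input is a symmetric $r\times r$ matrix with spectrum in $[1/3,2/3]$. It may be a decision, estimation or search problem, and it need not be rotation invariant. Let $\mathcal P^\eta$ be the same task with backward error $\eta$ allowed. Write $\mathsf{Std}$ for the randomized complexity in products with $M$. Write $\mathsf{Gen}$ for the complexity in products with $B$, when $U$ is given for free. Theorem 4.2 states that
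$$\mathsf{Gen}(\mathcal P)\ge\widetilde\Omega(\sqrt\kappa)\cdot\mathsf{Std}(\mathcal P^\eta)
\qquad\text{and}\qquad
\mathsf{Gen}(\mathcal P^\eta)\le\widetilde O(\sqrt\kappa)\cdot\mathsf{Std}(\mathcal P).$$
The hidden factors are polylogarithmic in $r\kappa/\eta$. The same holds for CCA, with products by $X$ and $X^\top$. The lower bound is the main contribution. Table 1 lists some consequences.

| Task | Known bounds, applied separately | **Theorem 6.1** |
|---|---|---|
| largest correlation $\sigma_1^2$ | $\widetilde\Omega(\sqrt\kappa+\min\{r,\varepsilon^{-1/2}\})$ | $\widetilde\Theta(\sqrt\kappa\cdot\min\{r,\varepsilon^{-1/2}\})$ |
| Pillai's trace $\sum_i\sigma_i^2$ | $\widetilde\Omega(\sqrt\kappa+\min\{r,\varepsilon^{-1}\})$ | $\widetilde\Theta(\sqrt\kappa\cdot\min\{r,\varepsilon^{-1}\})$ |
| rank-one Frobenius approximation | $\widetilde\Omega(\sqrt\kappa+\min\{r,\varepsilon^{-1/3}\})$ | $\widetilde\Theta(\sqrt\kappa\cdot\min\{r,\varepsilon^{-1/3}\})$ |
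| top $k$ vectors, $r\ge\mathsf{poly}(k/\varepsilon)$ | $\widetilde\Omega(\sqrt\kappa+k/\sqrt\varepsilon)$ | $\widetilde\Theta(\sqrt\kappa\cdot k/\sqrt\varepsilon)$ |

Table 1: Matrix-vector complexity when $A$ has rank at most $r$, or $Y$ has at most $r$ columns.

**Remark 1.** The rank $r$ need not grow with $\kappa$. For instance, the first row says that for every $r$, the better of two methods is nearly optimal: solve $r$ linear systems, or run a doubly-accelerated eigensolver.

**Remark 2.** Some lower bound on the spectrum of $M$ is necessary, because $\ker M=\ker U$ is visible without any query.

**Remark 3.** Our hard instances have dimension $d=\mathsf{poly}(r\kappa/\eta)$, with a large exponent. The theorem concerns matrix-vector algorithms. It does not apply to methods that read individual rows of $X$, such as the stochastic variants in [1].

### 1.2 Our Side Result on Matrix Functions

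The simulation is not specific to the inverse. Let $f$ be a bounded continuous function that no polynomial of degree $L$ approximates to constant error. Theorem 4.3 encodes any $M$ as above in a compression $V^\top f(H)V$, up to a shift and a constant scaling. In this encoding, $T$ products with $H$ reveal no more than $\widetilde O(T/L)$ products with $M$. Thus approximate degree multiplies matrix-vector lower bounds.

### 1.3 Other Related Works

Simchowitz *et al.* [19] and Braverman *et al.* [3] proved randomized lower bounds for ordinary eigenproblems. Ge *et al.* [7] showed that GenEV contains linear system solving.

The closest work is that of Chewi *et al.* [5] and Dereziński, Epperly and Meyer [6]; see also [4, 18]. They combine moment matching with a reduction to Krylov methods. They show that a single linear solve, or a single spectral sum, costs as much as the corresponding polynomial degree. We borrow both ingredients, and Lemma 3.2 is an adaptive form of their reduction. We know of no earlier theorem that composes this cost with an arbitrary matrix-vector task.

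Particular eigensolvers are known to tolerate inexact products [1, 10, 12]. Our upper bound obtains this for all query algorithms from the Gaussian conditioning property used in [19].

## 2 Preliminaries

For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write TV for total variation distance. Algorithms are randomized, adaptive and measurable, and only their products are counted.

**Definition 2.1** (tasks). *Let $\mathcal M_r$ be the set of symmetric $r\times r$ matrices with spectrum in $[1/3,2/3]$. A task $\mathcal P$ assigns a set $\mathcal P(M)$ of correct outputs to each $M\in\mathcal M_r$. An output is correct for $\mathcal P^\eta$ on $M$ if it lies in $\mathcal P(M')$ for some $M'\in\mathcal M_r$ with $\|M'-M\|\le\eta$.*

**Definition 2.2** (complexities). *Each quantity below is the least worst-case number of products that solves $\mathcal P$ with failure probability at most $p$, over all inputs with $M\in\mathcal M_r$.*

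- *$\mathsf{Std}_p(\mathcal P)$: the products are with $M$.*
- *$\mathsf{Gen}_p(\mathcal P)$: $U$ is given, the products are with $B$, and $M=U^\top B^{-1}U$.*
- *$\mathsf{CCA}_p(\mathcal P)$: $Y$ is given, $Y^\top Y=I$, the products are with $X$ or $X^\top$, and $M=Y^\top X(X^\top X)^{-1}X^\top Y$.*

*In the last two cases, $B$ and $X^\top X$ have condition number at most $\kappa$.*

We use real polynomials with vector or matrix coefficients. Their norm is $\|x\|^2=\int_{-1}^1\|x(z)\|_F^2\,\frac2\pi\sqrt{1-z^2}\,dz$. The Chebyshev polynomials of the second kind $u_0,u_1,\dots$ are orthonormal for this weight, and we set $u_{-1}=0$. Since $|u_t(z)|\le(1-z^2)^{-1/2}$, a polynomial of degree at most $t$ satisfies
$$\|x(0)\|_F\le\sqrt{t+1}\,\|x\|,\qquad \|x(\lambda)\|_F\le2\sqrt{t+1}\,\|x\|\quad\text{for }|\lambda|\le\tfrac12. \tag{2.1}$$
Define the backward shift and the divided difference by
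$$S\sum_tx_tu_t=\sum_tx_tu_{t-1},\qquad (Dx)(z)=\frac{x(z)-x(0)}z.$$

**Definition 2.3.** *A Krylov chain of width $b$ is a sequence $K_0\subseteq\dots\subseteq K_T$ of subspaces of $\mathbb R^b[z]$. Here $K_0$ consists of the constants, and $K_t=K_{t-1}+\mathrm{span}\{zs_t\}$ for some $s_t\in K_{t-1}$.*

The elements of $K_T$ have degree at most $T$, and $\dim K_T\le b+T$.

## 3 Hiding a Matrix via Moment Matching

Fix integers $r,T\ge1$, numbers $\eta,\delta,\gamma\in(0,1)$, and a real $\tau\ne0$. Set
$$\Delta=\Big\lceil\frac{10^4rT}{\eta\delta}\Big\rceil,\qquad q=\lceil25\log_2\Delta\rceil,\qquad\omega=\frac{2q|\tau|}\gamma, \tag{3.1}$$
and assume $\omega\le1/2$. We also use
$$h=2q+3,\quad b=r+T,\quad m=2T+1,\quad n=\Delta^{20},\quad\alpha=\Delta^{11}.$$
Note that $2h\le\Delta$. We write $\mu(f)$ for $\int f\,d\mu$.

**Lemma 3.1.** *There are probability measures $\mu_i=\sum_{j=1}^hp_{ij}\delta_{z_{ij}}$ on $[-\omega,\omega]$, for $i\in\{0,1\}$, whose moments agree up to degree $2q$ and which satisfy $\mu_0(\{\tau\})\ge1-\gamma$ and $\mu_1(\{0\})\ge1-\gamma$.*

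**The instance.** Let $N$ be a symmetric $r\times r$ matrix with spectrum in $[1/4,3/4]$. Put $R_0=(I-N)^{1/2}$ and $R_1=N^{1/2}$. We define a diagonal matrix $\Lambda\in\mathbb R^{d\times d}$ and a matrix $V^\circ\in\mathbb R^{d\times r}$ by blocks of rows, where $d=2hr+mn\le\Delta^{21}$.

- *Signal block $(i,j)$* has $r$ rows. On it, $\Lambda=z_{ij}I$ and $V^\circ=\alpha\sqrt{p_{ij}}\,R_i$.
- *Noise block $j\in[m]$* has $n$ rows. On it, $\Lambda=\theta_jI$ with $\theta_j=\cos\frac{j\pi}{m+1}$, and $V^\circ$ has independent standard Gaussian entries.

With $O$ an independent Haar orthogonal matrix, the instance is
$$H=O\Lambda O^\top,\qquad V=OV^\circ(V^{\circ\top}V^\circ)^{-1/2}.$$
Thus $\|H\|\le1$ and $V^\top V=I$.

**What an algorithm sees.** Let $G\in\mathbb R^{d\times T}$ be an independent standard Gaussian matrix, and let $Z=[V^\circ,G]$. For $x(z)=\sum_lx_lz^l\in\mathbb R^b[z]$, write $[x]=\sum_l\Lambda^lZx_l$. Then $\langle[x],[y]\rangle=\mathcal I(xy^\top)$, where $\mathcal I=\mathcal I_{\rm sig}+\mathcal I_W$ and
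$$\mathcal I_{\rm sig}(\Psi)=\sum_{i,j}\langle\Psi(z_{ij}),Z_{ij}^\top Z_{ij}\rangle,\qquad
\mathcal I_W(\Psi)=\sum_{j=1}^m\langle\Psi(\theta_j),W_j\rangle.$$
Subscripts on $Z$ and $G$ denote blocks of rows. The $W_j=Z_j^\top Z_j$ are independent $b\times b$ Wishart matrices with $n$ degrees of freedom.

A *Krylov procedure* builds a Krylov chain adaptively. At any time, it may ask for $\mathcal I(xy^\top)$ with $x,y$ in the current space.

**Lemma 3.2.** *For every algorithm that receives $V$ and makes $T$ products with $H$, there is a Krylov procedure with $T$ steps that has the same output distribution for every $N$.*

We generate the signal rows of $G$ in a particular way. For $0\le l\le q$, let $c_{il}=(\sqrt{p_{ij}}\,z_{ij}^l)_{j\in[h]}$. By moment matching, the families $(c_{0l})_l$ and $(c_{1l})_l$ have the same Gram matrix. Hence some orthogonal matrix $J$ satisfies $Jc_{0l}=c_{1l}$ for all $l\le q$. Draw independent standard Gaussian matrices $\Gamma_{ij}\in\mathbb R^{r\times T}$ and set
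$$G_{0j}=R_0\Gamma_{0j}-R_1\Gamma_{1j},\qquad G_{1j}=\sum_kJ_{jk}(R_1\Gamma_{0k}+R_0\Gamma_{1k}). \tag{3.2}$$
This is an orthogonal transformation of $\Gamma$, so $G$ has the required law. Let $C_{ij}$ be $Z_{ij}^\top Z_{ij}$ with its lower-right block $G_{ij}^\top G_{ij}$ replaced by zero.

**Lemma 3.3.** *Suppose $\|\Gamma\|_F\le\Delta$. Then:*

(a) *for $l\le q$, the matrix $\sum_{i,j}z_{ij}^lC_{ij}$ is determined by $\Gamma$ and does not depend on $N$;*

(b) *$\sum_{i,j}\|C_{ij}\|\le3\alpha^2$;*

(c) *there are matrices $\widetilde C_{ij}$ with $\|\widetilde C_{ij}-C_{ij}\|\le4\alpha^22^{-q}$, each of which can be applied to a vector using $\Gamma$ and $O(q)$ products with $N$.*

## 4 Lift: Our Simulator for Generalized Problems

Our simulator `Lift` answers the requests of a Krylov procedure. It maintains a small subspace $F$ of polynomials, and it queries $N$ only when $F$ grows.

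---

**Algorithm 1** `Lift`

1. Draw $\Gamma$ and $W_1,\dots,W_m$. Set $F=\{0\}$ and start the Krylov procedure.
2. After each step of the chain, let $K$ be the current space. While some unit $x\in K$ has $\mathrm{dist}(Dx,F)>1/(2\omega)$:
   - replace $F$ by $F+\mathrm{span}\{Dx\}$;
   - compute $\widetilde C_{ij}\,(Dx)(z_{ij})$ for all $i,j$.
3. On a request for $\mathcal I(xy^\top)$, orthogonalize $\frac12(xy^\top+yx^\top)$ against the earlier symmetrized requests. If this yields a new unit polynomial $\Psi$, record for it the value
$$\widehat{\mathcal I}_{\rm sig}(\Psi)+\mathcal I_W(\Psi)+\Delta^6g.$$
Here $g$ is a fresh standard Gaussian, and $\widehat{\mathcal I}_{\rm sig}(\Psi)$ is the estimate from Lemma D.1.
4. Answer the request by linearity from the recorded values.

---

**Theorem 4.1** (simulation). *Take the parameters (3.1) with $\omega\le1/2$, and the measures of Lemma 3.1. For every symmetric $N$ with spectrum in $[1/4,3/4]$, the instance $(H,V)$ has the following properties.*

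(a) *Encoding guarantee: with probability at least $1-\delta$, every $f:[-1,1]\to[-1,1]$ satisfies*
$$\big\|V^\top f(H)V-\mu_0(f)(I-N)-\mu_1(f)N\big\|\le\eta.$$

(b) *Simulation guarantee: consider any algorithm that receives $V$ and makes $T$ products with $H$. Its output can be sampled to within TV distance $\delta$ using $O(q^3|\tau|T/\gamma)$ products with $N$.*

Appendix E derives the next two theorems from Theorem 4.1.

**Theorem 4.2** (composition). *Let $\mathcal P$ be a task on $\mathcal M_r$. Let $\kappa\ge2$, $\eta,\delta\in(0,1/2]$, and $\ell=\log\frac{r\kappa}{\eta\delta}$. For every failure probability $p$,*
$$\mathsf{Gen}_p(\mathcal P)\ge\Omega\Big(\frac{\sqrt\kappa}{\ell^3}\Big)\cdot\mathsf{Std}_{p+\delta}(\mathcal P^\eta),\qquad
\mathsf{Gen}_{p+\delta}(\mathcal P^\eta)\le O(\sqrt\kappa\,\ell)\cdot\mathsf{Std}_p(\mathcal P).$$
*Both inequalities also hold with $\mathsf{CCA}$ in place of $\mathsf{Gen}$. The constants are absolute, and the lower bound uses only instances of dimension $\mathsf{poly}(r\kappa/(\eta\delta))$.*

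**Theorem 4.3** (matrix functions). *Let $f:[-1,1]\to[-1,1]$ be continuous, and suppose no polynomial of degree at most $L$ approximates it uniformly to within $\varepsilon>0$. Let $r,T\ge1$, $\eta,\delta\in(0,1/2]$ and $\ell=\log\frac{rT}{\eta\delta}$. Assume $L\ge C\ell/\varepsilon$ for a sufficiently large absolute constant $C$.*

*Then there are scalars $a,a'$ with $|a'|\ge\varepsilon/12$ such that the following holds. For every $M\in\mathcal M_r$ there is a random pair $(H,V)$, with $H$ symmetric, $\|H\|\le1$ and $V^\top V=I$, for which:*

- *$\|V^\top f(H)V-aI-a'M\|\le\eta$ with probability at least $1-\delta$; and*
- *any algorithm that receives $V$ and makes $T$ products with $H$ can be simulated to within TV distance $\delta$ using $O(T\ell^3/(\varepsilon L))$ products with $M$.*

## 5 Ideas Behind Theorem 4.1

### 5.1 Few Polynomials Can Resolve the Signal

All dependence on $N$ lies in the spectral window $[-\omega,\omega]$, and it cancels in the first $q$ moments. A polynomial whose Taylor series at zero converges geometrically on this window therefore sees only about a $2^{-q}$ fraction of it. To see more, a polynomial must vary quickly near zero.

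For scalar polynomials, Bernstein's inequality says that varying at scale $\omega$ requires degree about $1/\omega$. Lemma C.1 gives a version for all singular values: on any Krylov chain with $T$ steps, the $k$-th singular value of $D$ is at most $4T/k$. This holds however the algorithm mixes and reuses its vectors. Hence only $O(\omega T)$ directions vary quickly. The simulator collects them in $F$ and pays only for those.

### 5.2 The Remaining Error Can Be Hidden

The noise blocks barely affect $V^\top f(H)V$, but they add fluctuations to every inner product. We use these to cover the simulator's errors.

The algorithm might try to cancel the noise by taking a linear combination of inner products with huge coefficients, which could also magnify those errors. Lemma C.3 rules this out. Every such combination can be rewritten with coefficients comparable to the norm of the matrix polynomial it represents, and that norm controls its noise level.

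## 6 Tight Bounds for Canonical Correlation Analysis

**Theorem 6.1.** *Consider GenEV or CCA instances with condition number at most $\kappa\ge2$ and with $M\in\mathcal M_s$ for some $s\le r$. Let $r$ and $1/\varepsilon$ exceed an absolute constant, and let the failure probability be a sufficiently small constant. Up to factors polylogarithmic in $r\kappa/\varepsilon$, the number of products necessary and sufficient is:*

(a) *$\sqrt\kappa\min\{r,\varepsilon^{-1/2}\}$ to estimate $\lambda_1(M)$ to within $\varepsilon$;*

(b) *$\sqrt\kappa\min\{r,\varepsilon^{-1}\}$ to estimate $\mathrm{Tr}\,M$ to relative error $\varepsilon$;*

(c) *$\sqrt\kappa\min\{r,\varepsilon^{-1/3}\}$ to find a unit vector $w$ minimizing $\|M-Mww^\top\|_F$ to within a factor $1+\varepsilon$;*

(d) *$k\sqrt{\kappa/\varepsilon}$ to find a column orthonormal $W\in\mathbb R^{s\times k}$ with $\mathrm{Tr}(W^\top MW)\ge(1-\varepsilon)\sum_{i\le k}\lambda_i(M)$, provided $r\ge\mathsf{poly}(k/\varepsilon)$.*

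**Remark 6.2.** Item (d) covers the gap-free $k$-GenEV problem of [1]. Suppose $\mathbb V=(v_1,\dots,v_k)$ is $B$-orthonormal. Then $\mathbb V\mathbb V^\top\preceq B^{-1}$. Hence any column orthonormal $W$ whose range contains that of $U^\top\mathbb V$ has $\mathrm{Tr}(W^\top MW)\ge\sum_iv_i^\top Av_i$.

# Appendix

## A Proof of Lemma 3.2

We reveal $O$ only as it is needed. Let $E$ be the span of the columns of $V$ and of all queries and answers so far. The procedure keeps an orthonormal basis of $E$. For each basis vector $e$, it keeps a polynomial $x_e$ in the current Krylov space with $O^\top e=[x_e]$. Conditioned on $V^\circ$ and on everything revealed, $O^\top$ maps $E^\perp$ onto $(O^\top E)^\perp$ by a uniformly random isometry. We always have $\dim E\le r+2T<d$.

*Start.* The matrix $V$ is a uniformly random orthonormal frame independent of $V^\circ$, so the procedure can draw it. The polynomials for its columns are constants computed from $V^{\circ\top}V^\circ$.

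*Query.* Suppose the query $v$ has a component outside $E$, with unit direction $e$. Then $O^\top e$ is uniform on the unit sphere of $(O^\top E)^\perp$. We realize it as the normalized projection of an unused column of $G$. This column is independent of the past, because no earlier request involves it. The coefficients of the projection are determined by inner products that the procedure may request. It can therefore compute $x_e$, add $e$ to the basis, and obtain $x_v$ with $O^\top v=[x_v]$.

*Answer.* We have $O^\top Hv=[zx_v]$. The procedure adds $zx_v$ to the chain. From inner products, it finds the component of $Hv$ in $E$ and the length of the remainder. If the remainder is nonzero, its direction is uniform in $E^\perp$. The procedure draws this direction and assigns to it the corresponding normalized residual of $zx_v$.

Each step has the correct conditional law, and the procedure uses $N$ only through $\mathcal I$. For later use, we let it output a failure symbol if it receives values that are not valid inner products. ∎

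## B Remaining Proofs for Section 3

*Proof of Lemma 3.1.* Let $g$ be a polynomial of degree at most $2q$ with $|g|\le1$ on $[-\omega,\omega]$. By Bernstein's inequality, the trigonometric polynomial $g(\omega\sin\theta)$ has derivative at most $2q$ in absolute value. Hence
$$|g(\tau)-g(0)|\le2q\arcsin(|\tau|/\omega)\le\pi q|\tau|/\omega\le2\gamma.$$
By the separating hyperplane theorem, the functional $g\mapsto g(\tau)-g(0)$ lies in the convex hull of the functionals $g\mapsto\pm2\gamma g(z)$ with $|z|\le\omega$. By Carathéodory's theorem, it equals integration against a signed measure $\nu=\nu_+-\nu_-$ with at most $2q+2$ atoms and $|\nu|([-\omega,\omega])\le2\gamma$.

Taking $g=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $c\le\gamma$. Set $\mu_0=(\delta_\tau+\nu_-)/(1+c)$ and $\mu_1=(\delta_0+\nu_+)/(1+c)$, adding atoms of weight zero if needed. ∎

*Proof of Lemma 3.3.* The upper-left block of $C_{ij}$ is $\alpha^2p_{ij}R_i^2$. Its upper-right block is $\alpha\sqrt{p_{ij}}R_iG_{ij}$.

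(a) The upper-left block of $\sum z_{ij}^lC_{ij}$ is $\alpha^2\mu_0(z^l)I$, because the moments agree and $R_0^2+R_1^2=I$. By (3.2) and $J^\top c_{1l}=c_{0l}$, the upper-right block is
$$\alpha\sum_j(c_{0l})_j\big[R_0(R_0\Gamma_{0j}-R_1\Gamma_{1j})+R_1(R_1\Gamma_{0j}+R_0\Gamma_{1j})\big]=\alpha\sum_j(c_{0l})_j\Gamma_{0j}.$$

(b) We have $\sum p_{ij}=2$ and $\sum\|G_{ij}\|_F^2=\|\Gamma\|_F^2$. Cauchy–Schwarz gives $\sum\|C_{ij}\|\le2\alpha^2+\sqrt2\alpha\Delta\le3\alpha^2$.

(c) Write $R_0,R_1=2^{-1/2}(I\mp(2N-I))^{1/2}$, where $\|2N-I\|\le1/2$. Truncating the binomial series at degree $q$ gives matrices $\widetilde R_i$ with $\|\widetilde R_i-R_i\|\le2^{-q}$. Hence $\|\widetilde R_i\widetilde R_k-R_iR_k\|\le3\cdot2^{-q}$.

By (3.2), $G_{ij}=R_0G'+R_1G''$, where $G'$ and $G''$ depend only on $\Gamma$ and have norm at most $\Delta$. Define $\widetilde C_{ij}$ by substituting $\widetilde R_0,\widetilde R_1$ for $R_0,R_1$ throughout. Applying it takes $O(q)$ products with $N$, and its error is at most $3\cdot2^{-q}(\alpha^2+2\alpha\Delta)\le4\alpha^22^{-q}$. ∎

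## C Main Polynomial Lemmas

In this section, $K$ is any space in a Krylov chain of width $b$ with $T$ steps. The recurrence $2zu_t=u_{t+1}+u_{t-1}$ gives
$$S(zx)=\tfrac12(I+S^2)x. \tag{C.1}$$
By induction along the chain, $SK\subseteq K$. The kernel of $S$ consists of the constants, so $\dim SK=\dim K-b\le T$. On $K$, the operator $S$ is a nilpotent contraction. Applying (C.1) to $Dx$ gives
$$D=2(I+S^2)^{-1}S. \tag{C.2}$$
In particular, $DK\subseteq K$.

### C.1 A Bernstein Inequality for Singular Values

The next lemma is a finite-dimensional relative of the weak-type estimates for Volterra operators [8]. We give a direct proof.

**Lemma C.1.** *For every $k\ge1$, the product of the $k$ largest singular values of $D|_K$ is at most $(4T/k)^k$.*

*Proof.* Let $t=\dim SK$. We may assume $k\le t$, since $D|_K$ has rank $t$. Let $P$ be the restriction of $-S^2$ to $SK$, and put
$$\rho=1-k/t,\qquad Q=(I-P)(I-\rho P)^{-1}.$$
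Since $P$ is nilpotent, $\det Q=1$. Since $P$ is a contraction,
$$\|(I-\rho P)y\|^2-\|(\rho I-P)y\|^2=(1-\rho^2)(\|y\|^2-\|Py\|^2)\ge0.$$
Together with $(1+\rho)(I-P)=(I-\rho P)+(\rho I-P)$, this gives $\|Q\|\le2/(1+\rho)$.

Because $\det Q=1$, the product of the $k$ largest singular values of $Q^{-1}$ equals the product of the $t-k$ largest singular values of $Q$. It is therefore at most $(1-\frac k{2t})^{-t}\le2^k$.

Finally, (C.2) reads $D=2(I-\rho P)^{-1}Q^{-1}S$, and $\|(I-\rho P)^{-1}\|\le t/k$. The product for $D$ is thus at most $(2t/k)^k2^k$. ∎

### C.2 Taylor Expansion Modulo a Small Subspace

**Lemma C.2.** *Throughout `Lift`, $\dim F<8\omega T$. Whenever the loop in Line 2 has finished, the following holds. For every unit $x\in K$, one can compute vectors $\widetilde x_0,\widetilde x_1,\dots$ without queries such that*
$$\|\widetilde x_l\|\le\sqrt{T+1}\,(2\omega)^{-l},\qquad x(\lambda)-\sum_{l\ge0}\lambda^l\widetilde x_l\in F(\lambda)\quad\text{for all }|\lambda|\le\omega.$$
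*Here $F(\lambda)=\{y(\lambda):y\in F\}$.*

*Proof.* Suppose $Dx_1,\dots,Dx_k$ have been added to $F$. By the rule in Line 2, they span a parallelepiped of volume greater than $(2\omega)^{-k}$. The $x_i$ are unit vectors in $K$, so Lemma C.1 bounds this volume by $(4T/k)^k$. Hence $k<8\omega T$.

Let $P_F$ be the orthogonal projection onto $F$. When the loop ends, $D_0=(I-P_F)D$ has norm at most $1/(2\omega)$ on $K$. Set $\widetilde x_l=(D_0^lx)(0)$. The norm bound follows from (2.1).

Fix $|\lambda|\le\omega$ and let $x'=(I-\lambda D_0)^{-1}x$. Then
$$x=(I-\lambda D)x'+\lambda P_FDx'.$$
Evaluate both sides at $\lambda$. The first term on the right becomes $x'(0)=\sum_l\lambda^l\widetilde x_l$, and the second lies in $F(\lambda)$. ∎

### C.3 Factorization Lemma

The proof below uses the wandering subspace construction from the Beurling–Lax theorem [11].

**Lemma C.3.** *Every $\Psi\in\mathrm{span}\{xy^\top:x,y\in K\}$ can be written as a finite sum $\sum_ax_ay_a^\top$ with $x_a,y_a\in K$ and $\sum_a\|x_a\|\|y_a\|\le3\sqrt b\,\|\Psi\|$.*

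*Proof.* For a vector or matrix polynomial $x=\sum x_tu_t$, write $\widehat x(\zeta)=\sum x_t\zeta^t$. This map is an isometry onto polynomials with the Euclidean norm on coefficients. Under it, $S$ becomes $\widehat x\mapsto(\widehat x-\widehat x(0))/\zeta$. The identity $u_su_t-u_{s-1}u_{t-1}=u_{s+t}$ shows that
$$\widehat x\,\widehat y^\top\ \text{ is the image of }\ xy^\top-(Sx)(Sy)^\top. \tag{C.3}$$
By telescoping, $\Phi=\widehat\Psi$ lies in the span of the products $\widehat x\widehat y^\top$ with $x,y\in K$. It suffices to write $\Phi$ as a sum of such products with $\sum\|x\|\|y\|\le\sqrt{2b}\,\|\Phi\|$, because converting back through (C.3) at most doubles this sum. From now on we work in the variable $\zeta$ and drop the hats.

Let $\mathcal E$ be the orthogonal complement of $SK$ in $K$. It has dimension $b$. For $l\ge1$, $e\in\mathcal E$ and $x\in K$, we have $\langle\zeta^le,x\rangle=\langle e,S^lx\rangle=0$. Hence the sum
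$$K\oplus\zeta\mathcal E\oplus\zeta^2\mathcal E\oplus\cdots \tag{C.4}$$
is orthogonal. It contains the constants. It is also closed under multiplication by $\zeta$, because $\zeta K=\zeta SK+\zeta\mathcal E\subseteq K+\zeta\mathcal E$. So it is all of $\mathbb R^b[\zeta]$.

Let the columns of $\Theta(\zeta)$ be an orthonormal basis of $\mathcal E$, and put $\Theta^*=\Theta(1/\zeta)^\top$. The coefficient of $\zeta^l$ in $\Theta^*x$ lists the inner products of $x$ with the columns of $\zeta^l\Theta$. Thus $\Theta^*\Theta=I$, and a polynomial $x$ lies in $K$ exactly when $\Theta^*x$ has no positive powers of $\zeta$.

Let $\Phi_1$ be obtained by projecting each column of $\Phi$ onto $K$. By (C.4),
$$\Phi=\Phi_1+\Theta\Upsilon^\top,\qquad\|\Phi\|^2=\|\Phi_1\|^2+\|\Upsilon\|^2$$
for some matrix polynomial $\Upsilon$. Both $\Phi$ and $\Phi_1=\sum_i(\Phi_1e_i)e_i^\top$ are sums of products of elements of $K$. Therefore
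$$\Theta^*(\Phi-\Phi_1)(\Theta^*)^\top=(\Theta^*\Upsilon)^\top$$
has no positive powers, and so the columns of $\Upsilon$ lie in $K$. The required representation is
$$\Phi=\sum_{i=1}^b(\Phi_1e_i)e_i^\top+\sum_{i=1}^b(\Theta e_i)(\Upsilon e_i)^\top.$$
Its sum of products of norms is at most $\sqrt b(\|\Phi_1\|+\|\Upsilon\|)\le\sqrt{2b}\,\|\Phi\|$. ∎

## D Proof of Theorem 4.1

### D.1 Estimating the Signal

**Lemma D.1.** *Suppose $\|\Gamma\|_F\le\Delta$. For every unit $\Psi\in\mathrm{span}\{xy^\top:x,y\in K\}$, `Lift` can compute, with no further queries, a number $\widehat{\mathcal I}_{\rm sig}(\Psi)$ within $2\Delta^3$ of $\mathcal I_{\rm sig}(\Psi)$.*

*Proof.* Let $\mathcal I_C(\Psi)=\sum\langle\Psi(z_{ij}),C_{ij}\rangle$. By (2.1),
$$|\mathcal I_{\rm sig}(\Psi)-\mathcal I_C(\Psi)|\le2\sqrt m\sum\|G_{ij}\|_F^2\le\Delta^3.$$
It remains to estimate $\mathcal I_C(\Psi)$ to within $1$. By Lemma C.3 and $3\sqrt b\le\Delta$, it suffices to estimate $\mathcal I_C(xy^\top)$ to within $1/\Delta$ for unit $x,y\in K$.

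Apply Lemma C.2 to $x$ and $y$, and let $\widetilde x(\lambda)$ and $\widetilde y(\lambda)$ be the resulting power series. At $\lambda=z_{ij}$, write $x=\widetilde x+\xi$ and $y=\widetilde y+\xi'$ with $\xi,\xi'\in F(z_{ij})$. Then
$$x^\top C_{ij}y=\widetilde x^\top C_{ij}\widetilde y+y^\top C_{ij}\xi+\widetilde x^\top C_{ij}\xi'. \tag{D.1}$$
At this point, $x,y,\widetilde x,\widetilde y$ have norm at most $2\sqrt{T+1}$, so $\xi,\xi'$ have norm at most $4\sqrt{T+1}$.

The simulator knows $\widetilde C_{ij}$ on $F(z_{ij})$. By Lemma 3.3(c), it obtains the last two terms of (D.1), summed over all $2h$ blocks, with error at most $128h(T+1)\alpha^22^{-q}$.

The first term of (D.1) sums to
$$\sum_{l,l'\ge0}\widetilde x_l^\top\Big(\sum_{i,j}z_{ij}^{l+l'}C_{ij}\Big)\widetilde y_{l'}.$$
The terms with $l+l'\le q$ are known by Lemma 3.3(a). By Lemma 3.3(b), the others contribute at most
$$3\alpha^2(T+1)\sum_{l>q}(l+1)2^{-l}=3(q+3)(T+1)\alpha^22^{-q}.$$
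The total error is at most $131h(T+1)\alpha^22^{-q}\le\Delta^2\cdot\Delta^{22}\cdot\Delta^{-25}=1/\Delta$. ∎

### D.2 Shifting the Noise

**Lemma D.2.** *Let $E=(E_1,\dots,E_m)$ be a fixed tuple of symmetric $b\times b$ matrices, and let $\|E\|_F^2=\sum_j\|E_j\|_F^2$. The laws of $W$ and $W+E$ are within TV distance $\Delta^{3/2}\|E\|_F/\sqrt n$.*

*Proof.* The density of $W_j$ is proportional to $(\det W_j)^{(n-b-1)/2}e^{-\mathrm{Tr}W_j/2}$ on the positive definite cone. Since $n>b+3$, its extension by zero is continuously differentiable. The gradient of its logarithm is $\frac12((n-b-1)W_j^{-1}-I)$. The inverse Wishart moments [20] are
$$\mathbb E\,W_j^{-1}=\frac I{n-b-1},\qquad\mathbb E\,\mathrm{Tr}\,W_j^{-2}=\frac{b(n-1)}{(n-b)(n-b-1)(n-b-3)}.$$
They give $\mathbb E\|(n-b-1)W_j^{-1}-I\|_F^2\le b(b+1)/(n-b-3)$.

Let $\pi$ be the joint density of $W$. Integrating its derivative along the shift and using Cauchy–Schwarz gives
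$$\mathrm{TV}\le\tfrac12\|E\|_F\,\mathbb E\|\nabla\log\pi(W)\|_F\le\tfrac14\|E\|_F\sqrt{\frac{mb(b+1)}{n-b-3}}.$$
Now use $mb(b+1)\le\Delta^3$ and $n-b-3\ge n/2$. ∎

### D.3 Completing the Proof

*Proof of Theorem 4.1(a).* Let $E_f=\alpha^{-2}\sum_{j=1}^mf(\theta_j)V_j^{\circ\top}V_j^\circ$ be the contribution of the noise blocks, and let $E_1$ denote the case $f\equiv1$. With $N_f=\mu_0(f)(I-N)+\mu_1(f)N$, we have
$$V^\top f(H)V=(I+E_1)^{-1/2}(N_f+E_f)(I+E_1)^{-1/2}.$$
Here $\|N_f\|\le1$, $\|E_f\|\le\|E_1\|$, and $\|I-(I+E_1)^{-1/2}\|\le\|E_1\|/2$. So the error is at most $2\|E_1\|$ for every $f$. Finally, $\mathbb E\|E_1\|\le mnr/\alpha^2\le1/\Delta\le\eta\delta/2$, and Markov's inequality applies. ∎

*Proof of Theorem 4.1(b).* By Lemma 3.2, it suffices to simulate a Krylov procedure. Each addition to $F$ costs $O(hq)$ products. By Lemma C.2, `Lift` therefore makes $O(q^2\omega T)=O(q^3|\tau|T/\gamma)$ products.

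Let $\Xi$ be a standard Gaussian in the space of symmetric $b\times b$ matrix polynomials of degree at most $2T$. This space has dimension at most $\Delta^3$. We compare the true run and `Lift` through an intermediate experiment, in which a symmetrized request $\Psi$ is answered by $\mathcal I(\Psi)+\Delta^6\langle\Psi,\Xi\rangle$.

*The true run and the intermediate experiment.* The $\theta_j$ are the Gauss quadrature nodes of our weight. The quadrature weights $w_j$ lie in $(0,1]$, and the rule is exact up to degree $2m-1=4T+1$. So the intermediate experiment is the true run with $W_j$ replaced by $W_j+E_j$, where $E_j=\Delta^6w_j\Xi(\theta_j)$. Exactness also gives $\|E\|_F\le\Delta^6\|\Xi\|$. Apply Lemma D.2 and average over $\Xi$. The TV distance is at most $\Delta^{3/2}\cdot\Delta^6\cdot\Delta^{3/2}/\Delta^{10}=1/\Delta$.

*The intermediate experiment and `Lift`.* By Markov's inequality, $\|\Gamma\|_F>\Delta$ has probability at most $2hrT/\Delta^2\le rT/\Delta$. Condition on $W$ and on any $\Gamma$ with $\|\Gamma\|_F\le\Delta$.

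In both experiments, orthonormalize the requests as in Line 3. This produces at most $(b+T)^2\le\Delta^2$ unit polynomials. Each new $\Psi$ is determined by the past and is orthogonal to the earlier ones. Hence $\langle\Psi,\Xi\rangle$ is a fresh standard Gaussian.

Given the same past, the two experiments thus record Gaussians with standard deviation $\Delta^6$. By Lemma D.1, their means differ by at most $2\Delta^3$. They can be coupled to agree except with probability $\Delta^{-3}$, so all requests together contribute at most $1/\Delta$.

The total TV distance is at most $(rT+2)/\Delta\le\delta$. ∎

## E Proofs of Theorems 4.2 and 4.3

For $M\in\mathcal M_r$, put $\bar M=(1-\eta)M+\frac\eta2I$. Its spectrum lies in $[\frac13+\frac\eta6,\frac23-\frac\eta6]$, and $\|\bar M-M\|\le\eta/6$. Therefore, for symmetric $M'$,
$$\|M'-\bar M\|\le\eta/6\quad\Longrightarrow\quad M'\in\mathcal M_r\ \text{ and }\ \mathcal P(M')\subseteq\mathcal P^\eta(M). \tag{E.1}$$

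### E.1 The Lower Bound in Theorem 4.2

Take a GenEV or CCA algorithm for $\mathcal P$ with $T$ products and failure probability $p$. We solve $\mathcal P^\eta$ with $O(T\ell^3/\sqrt\kappa)$ products with $M$. We may assume $T\le r\sqrt\kappa$, since $r$ products reveal $M$.

Put $c=(\kappa-1)^{-1/2}$. Use the parameters (3.1) with $\tau=4c$ and $\gamma=1/20$, and with $\max\{2T,1\}$, $\eta/6$, $\delta/2$ in place of $T,\eta,\delta$. Then $q=O(\ell)$ and $\omega=160qc$.

*Case 1: $\omega\le1/2$.* Let $f(z)=c^2/(z^2+c^2)$ and $a_i=\mu_i(f)$. Lemma 3.1 gives
$$0\le a_0\le\tfrac1{17}+\tfrac1{20}<\tfrac19,\qquad\tfrac89<\tfrac{19}{20}\le a_1\le1.$$
Hence $N=(\bar M-a_0I)/(a_1-a_0)$ has spectrum in $[1/4,3/4]$. A product with $N$ costs one product with $M$. Let $(H,V)$ be the instance for $N$, and set
$$X=\begin{pmatrix}H\\cI\end{pmatrix},\quad Y=\begin{pmatrix}0\\V\end{pmatrix},\quad B=X^\top X=H^2+c^2I,\quad U=X^\top Y=cV.$$
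The condition number of $B$ is at most $(1+c^2)/c^2=\kappa$, and the whitened matrix is $M'=V^\top f(H)V$.

By Theorem 4.1(a), $\|M'-\bar M\|\le\eta/6$ except with probability $\delta/2$. By (E.1), the algorithm's output lies in $\mathcal P^\eta(M)$ except with probability $p+\delta/2$.

A product with $X$, $X^\top$ or $B$ costs at most two products with $H$. Theorem 4.1(b) therefore simulates the output with $O(T\ell^3/\sqrt\kappa)$ products with $M$, at the price of a further $\delta/2$ in failure probability. If $T=0$, the simulator only draws $V$ and needs no products.

*Case 2: $\omega>1/2$.* Here $\sqrt\kappa=O(\ell)$. The function $\sqrt{1/t-1}$ is analytic on the disc $|t-\frac12|<\frac12$. So it has a Taylor polynomial $g$ of degree $O(\ell)$ for which $M'=(I+g(\bar M)^2)^{-1}$ is within $\eta/6$ of $\bar M$. Take
$$X=\begin{pmatrix}g(\bar M)\\I\end{pmatrix},\qquad Y=\begin{pmatrix}0\\I\end{pmatrix}.$$
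Then $U=I$, the whitened matrix is $M'$, and $B=(M')^{-1}$ has condition number at most $2$. Running the algorithm directly costs $O(T\ell)\le O(T\ell^2/\sqrt\kappa)$ products with $M$. ∎

### E.2 The Upper Bound in Theorem 4.2

Take an algorithm for $\mathcal P$ with $\mathsf{Std}_p(\mathcal P)\le r$ products. We may assume that its queries $v_1,v_2,\dots$ are orthonormal. Let $\mathcal G$ be an $r\times r$ symmetric Gaussian (GOE) matrix, with variance $1$ off the diagonal and $2$ on it. Put $\beta=\eta\delta/(24r)$ and $M'=\bar M+\beta\mathcal G$.

Since $\mathbb E\|\mathcal G\|\le2r$, the hypothesis of (E.1) fails with probability at most $\delta/2$. It remains to simulate the algorithm on $M'$ to within TV distance $\delta/2$.

Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry, the earlier answers determine $(I-P_t)M'v_t$. By rotation invariance, the compression of $\mathcal G$ to the range of $P_t$ is still a GOE matrix given the past. Therefore
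$$P_tM'v_t\sim\mathcal N\big(P_t\bar Mv_t,\ \beta^2(P_t+v_tv_t^\top)\big).$$
We sample from this law with $Mv_t$ replaced by an approximation of error at most $\beta\delta/r$. This costs at most $\delta/(2r)$ in TV distance per query.

To get the approximation, run $k$ steps of conjugate gradient on $By=Uv_t$ from zero. Its standard error bound in the $B$-norm, together with $\|B^{-1/2}U\|\le1$, gives $\|U^\top y-Mv_t\|\le2e^{-2k/\sqrt\kappa}$. So $k=O(\sqrt\kappa\,\ell)$ suffices. In the CCA model, each product with $B$, $U$ or $U^\top$ takes at most two queries. ∎

### E.3 Proof of Theorem 4.3

Jackson's theorem [17] approximates a continuous $2\pi$-periodic function by a trigonometric polynomial of degree $L$, with error at most six times its modulus of continuity at $1/L$. For an even function, the approximation can be taken even. Applied to $f(\cos\theta)$, it shows that there are $\theta,\theta'$ with
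$$|\theta-\theta'|\le1/L,\qquad|f(\cos\theta)-f(\cos\theta')|\ge\varepsilon/6.$$
We may assume $\theta'\in[0,\pi/2]$, by the symmetries of the cosine and by replacing $f(t)$ with $f(-t)$ and $H$ with $-H$ if necessary. Define
$$\phi(z)=1-2\big(\sin\tfrac{\theta'}2+\tfrac z4\big)^2,\qquad\tau=4\big(\sin\tfrac\theta2-\sin\tfrac{\theta'}2\big).$$
Then $\phi$ maps $[-1,1]$ into itself, $\phi(0)=\cos\theta'$, $\phi(\tau)=\cos\theta$, and $0<|\tau|\le2/L$.

Apply Theorem 4.1 with $N=M$, $\gamma=\varepsilon/48$, and $2T$ products. The assumption on $L$ ensures $\omega\le1/2$. If $(H_0,V)$ is the resulting instance, take $H=\phi(H_0)$. A product with $H$ costs two products with $H_0$.

Set $a=\mu_0(f\circ\phi)$ and $a'=\mu_1(f\circ\phi)-a$. By Lemma 3.1, $|a'|\ge\varepsilon/6-4\gamma=\varepsilon/12$. Both claims now follow from Theorem 4.1. ∎

## F Proof for Section 6: CCA Theorems

*Proof of Theorem 6.1.* By Theorem 4.2, it suffices to bound the standard complexities.

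For the upper bounds, $r$ products reveal $M$. Block Krylov iteration [14] solves (a) and (d) with $\widetilde O(1/\sqrt\varepsilon)$ and $\widetilde O(k/\sqrt\varepsilon)$ products. Hutch++ [13] solves (b) with $O(1/\varepsilon)$ products, and Bakshi, Clarkson and Woodruff [2] solve (c) with $\widetilde O(\varepsilon^{-1/3})$. We run these methods with accuracy $\varepsilon/2$. Since $M\succeq I/3$, a backward error $\eta=1/\mathsf{poly}(r/\varepsilon)$ keeps the final accuracy within $\varepsilon$.

For the lower bounds, take $\eta=\varepsilon$ and let $\delta$ be a small constant.

(a) Braverman *et al.* [3, Theorem 2.1] give, for every large $s$, a distribution on $s\times s$ matrices $0\preceq M_0\preceq I$ with the following property. Every algorithm with at most $s/2$ products misestimates $\lambda_1(M_0)$ by at least $1/(20s^2)$ with constant probability.

Put $M=(I+M_0)/3$. A correct output for $\mathcal P^\eta$ estimates $\lambda_1(M_0)$ to within $6\varepsilon$. Take $s=\min\{r,\lfloor(121\varepsilon)^{-1/2}\rfloor\}$.

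(b) Let $s=\min\{r,\lfloor1/(72\varepsilon)\rfloor\}$ and $M=I/2+\mathcal G/(18\sqrt s)$, where $\mathcal G$ is an $s\times s$ GOE matrix. With probability $1-o(1)$, we have $\|\mathcal G\|\le3\sqrt s$ and hence $M\in\mathcal M_s$.

After at most $s/2$ products, the unqueried compression of $\mathcal G$ is still a GOE matrix. So $\mathrm{Tr}\,M$ is conditionally Gaussian with standard deviation at least $1/18$. Any estimate is then within $1/36$ of it with probability less than $0.4$. But a correct output for $\mathcal P^\eta$ has error at most $2\varepsilon s\le1/36$.

(c) We follow the reduction in [2]. Suppose $w$ is correct for some $M'\in\mathcal M_s$ within $\varepsilon$ of $M$. The identity $\|M'-M'ww^\top\|_F^2=\|M'\|_F^2-\|M'w\|^2$ gives $\|M'w\|^2\ge\lambda_1(M')^2-3\varepsilon s$. So $\|Mw\|$, which costs one more product, estimates $\lambda_1(M)$ to within $O(\varepsilon s)$. Use the distribution from (a) with $s=\min\{r,\lfloor c\varepsilon^{-1/3}\rfloor\}$ for a small constant $c$.

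(d) For $g\in(0,1/2]$ and $s=\mathsf{poly}(k/g)$, the main theorem of Simchowitz *et al.* [19] gives a distribution on symmetric $s\times s$ matrices $M_0$ with the following property. Finding a column orthonormal $W$ with
$$\mathrm{Tr}(W^\top|M_0|W)\ge(1-g/12)\sum_{i\le k}\lambda_i(|M_0|)$$
with constant probability takes $\Omega(k/\sqrt g)$ products, where $|M_0|=(M_0^2)^{1/2}$. Their matrices are deformed Wigner matrices. With probability $1-o(1)$, they satisfy $\|M_0\|\le6$ and $\lambda_i(|M_0|)=\lambda_i(M_0)\ge1$ for $i\le k$.

Put $M=I/2+M_0/36$. A correct output for $\mathcal P^\eta$ has $\mathrm{Tr}(W^\top MW)\ge\sum_{i\le k}\lambda_i(M)-3\varepsilon k$. Since $|M_0|\succeq M_0$, it follows that
$$\mathrm{Tr}(W^\top|M_0|W)\ge(1-108\varepsilon)\sum_{i\le k}\lambda_i(|M_0|).$$
Take $g=1296\varepsilon$. ∎
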